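# The Adaptive Crossover Process: Sample Complexity and Information Limits of Genetic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic algorithms and the cross-entropy method learn by recombining their own samples. Their choice of parents, weights and rates can carry many bits per step, which has obstructed lower bounds beyond counting arguments. We show that, however these choices are made, the log-likelihood ratio of any product test grows by an amortised constant per offspring. This determines the cost of genetic search instance by instance. Breeding a binary target from $m$ given strings takes $\Theta(m+D)$ evaluations, where $D$ is the log-loss of the target under the best position-wise mixture of these strings. In particular, repairing $k\le n/2$ wrong bits out of $n$ with two-parent unbiased operators takes $\Theta(k\log(n/k))$ evaluations. For such algorithms, this settles a gap left open by Antipov, Buzdalov and Doerr. The main tool is a maximal inequality for products of nonnegative martingales whose common stakes are chosen in hindsight.

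**Keywords**: Query complexity, Genetic algorithms, Cross-entropy method, Adaptivity, Martingales.

## 1 Introduction

We ask how many samples a learner needs when each new sample must be bred from earlier ones. The learner decides which samples to recombine and in what proportions. Chance decides which position is inherited from which parent.

Suppose that a system with $n$ binary settings has been tuned, and that the task then drifts so that $k$ unknown settings become wrong. An evaluation returns the number of wrong settings. Antipov, Buzdalov and Doerr (2020) showed that a genetic algorithm repairs the system in $O(\sqrt{nk})$ evaluations, whereas unrestricted queries need only $\Theta(k\log(n/k)/\log(k+1))$. They left open how much of this gap better evolutionary algorithms could close. More generally, one may hold several imperfect configurations and want to assemble their good parts. What does this cost?

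The obstacle is the lower bound. In the unbiased model of Lehre and Witt (2012), mutation is well understood, and a second parent is known to help (Doerr et al., 2011). Lower bounds for two parents were raised as an open problem by Doerr and Winzen (2012), and the survey of C. Doerr (2018) ranks them among the biggest challenges of the area. The published bounds we know of for the repair problem count possible answers and ignore how queries are produced. Counting pedigrees instead does not suffice, since picking two parents among $T$ already takes $2\log_2T$ bits.

Population genetics has a similar question. Haldane (1957) priced the fixation of an allele of frequency $p$ at $\log(1/p)$, and Kimura (1961) read this price as information. Worden (1995) proposed a limit on the information gained per generation, while MacKay (2003, Ch. 19) showed that a large recombining population can gain order $\sqrt n$ bits per generation. The closest general result is due to Hledík, Barton and Tkačik (2022). They bound the information gained, including joint information across positions, by the population size $N$ times a cost of selection. That cost can reach $\log N$ per offspring, and the variation operators are held fixed.

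Our starting point comes from data protection. Nock, Patrini, Lattimore and Caetano (2016) treat crossover as a mixing matrix $\mathrm M$ acting on a data matrix $\mathrm S$. Their key idea is that mixing preserves additive statistics, so that a learner can exploit only the residual $(\mathrm I-\mathrm M)\mathrm S$. We apply this idea, though none of their theorems, to a matrix that the learner writes row by row as the data are generated.

> Every offspring is a mixture of the founders plus a linear combination of past residuals. Only the $T$ coefficients of this combination matter. Against a product test, knowing all of them in hindsight is worth $O(T)$ bits.

The **main contribution** is a proof of this statement for what we call the *Adaptive Crossover Process* (ACP). We obtain:

- **(a)** a maximal inequality for products of martingales with stakes chosen in hindsight;
- **(b)** a limit of $O(1)$ bits of position-wise information per offspring, for every selection rule, population size and alphabet;
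- **(c)** matching upper and lower bounds for every set of binary founders and every target;
- **(d)** the complexity $\Theta(k\log(n/k))$ of repair by two-parent unbiased algorithms, which improves the lower bound by a factor of order $\log(k+1)$.

All lower bounds hold even for a learner that knows the target.

**Organisation of the paper** — §2 fixes notation and §3 defines the ACP. §4 states the maximal inequality, which §5 applies to information and §6 to sample complexity. §7 concludes. The proofs follow the references, in §8.

## 2 General notations and definitions

**Profiles** — Let $\mathcal X$ be a finite alphabet. A *profile* $w=(w_1,\dots,w_n)$ is a list of distributions on $\mathcal X$. A string in $\mathcal X^n$ is identified with a profile of point masses. Convex combinations are taken position by position. For binary $\mathcal X$, the complement $\bar w$ exchanges the two letters everywhere. Hamming distance is written $d(\cdot,\cdot)$. Logarithms are natural, and $\log0=-\infty$.

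**Product tests** — A *product test* is a list $g$ of functions $g_i:\mathcal X\to[0,\infty)$. We write
$$g_i(w)=\sum_{a\in\mathcal X}w_i(a)g_i(a),\qquad g(w)=(g_i(w))_{i\le n},\qquad \Lambda_g(w)=\sum_i\log g_i(w).$$

**Unbiased algorithms** — A two-parent operator maps two binary strings to a random string. It is *unbiased* if it commutes with permutations of the positions and with exclusive-or by any fixed string. Standard bit mutation and uniform crossover are examples. A *two-parent unbiased algorithm* starts from given strings or from a uniformly random one. Using the objective values seen so far, it repeatedly picks such an operator and two earlier strings, and evaluates the offspring.

## 3 The Adaptive Crossover Process

Fix $m$ profiles $\phi^1,\dots,\phi^m$, the *founders*, and let $K_0$ be their convex hull. Let $x_1,x_2,\dots$ be random strings adapted to a filtration $(\mathcal F_t)$. Here $\mathcal F_{t-1}$ contains every decision taken before $x_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Let $\mu_t$ be the profile of marginals of $x_t$ given $\mathcal F_{t-1}$, and put $K_t=\operatorname{conv}(K_{t-1}\cup\{x_t\})$.

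**Definition.** The sequence is an *ACP* if, for every $t$,

- **(i)** $\mu_t\in K_{t-1}$;
- **(ii)** $\mathbb E_t\prod_ih_i(x_{t,i})\le\prod_i\big(\mathbb E_t\,h_i(x_{t,i})^2\big)^{1/2}$ for all $\mathcal F_{t-1}$-measurable functions $h_i\ge0$.

In the *symmetric* variant, $\mathcal X$ is binary, $K_0$ is closed under complement, and $K_t=\operatorname{conv}(K_{t-1}\cup\{x_t,\bar x_t\})$. All statements about ACPs cover both variants.

Condition (i) supplies row $t$ of the mixing matrix, and $x_t-\mu_t$ is row $t$ of the residual. Condition (ii) holds whenever positions are drawn independently. An ACP therefore results from any method that refits a product model to arbitrarily weighted past samples, possibly smoothing towards earlier models. The cross-entropy method for product models (Rubinstein and Kroese, 2004) is of this kind.

**Lemma 1.** *Every two-parent unbiased algorithm generates a symmetric ACP. The founders are its initial strings and their complements, or the uniform profile for a random start. This remains true if parents and operators are chosen with arbitrary side information.*

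(Proof in Subsection 8.1.) The next lemma traces a profile back to the founders. In breeding theory it is the decomposition into genetic contributions and Mendelian sampling terms (Woolliams and Thompson, 1994).

**Lemma 2.** *For every $w\in K_T$ there are $c\in[-1,1]^T$ and profiles $w^t\in K_t$, with $w^T=w$, such that*
$$w^t=w^{t-1}+c_t(x_t-\mu_t).$$
*Moreover, $w^{t-1}+c_t(x-\mu_t)$ is a profile for every string $x$.*

(Proof in Subsection 8.2.) We call $w^0$ an *origin* of $w$. The coefficient $c_t$ depends on what happens after time $t$, so $(w^t)$ is not a martingale.

## 4 The Adaptive Crossover Process and hindsight

Let $\eta_1,\dots,\eta_T$ be adapted random vectors in $\mathbb R^n$. Assume that, given $\mathcal F_{t-1}$, each $\eta_{t,i}$ has mean zero and finite support $O_{t,i}$, and that $\eta_t$ satisfies (ii) in place of $x_t$. Fix $y_0\in(0,\infty)^n$. For $c\in[-1,1]^T$ put $y_t=y_0+\sum_{\tau\le t}c_\tau\eta_\tau$. Call $c$ *admissible* if
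$$y_{t-1,i}+c_t\,o\ge0\qquad\text{for all }t,\ i\text{ and }o\in O_{t,i}.$$

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $T\ge1$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$, every admissible $c$ satisfies*
$$\sum_{i=1}^n\log\frac{y_{T,i}}{y_{0,i}}\le C_0(T+\lambda).$$

(Proof in Subsection 8.3.) For predictable admissible stakes and independent positions, the product is a nonnegative martingale, and Markov's inequality gives the bound $\lambda$. Hindsight thus costs a constant per round, whatever the dimension and the scales of the increments.

The proof rounds $c$ at random, as in Maurey's method (Pisier, 1981). A fixed grid would lose a logarithm per round, so we let the rounded path choose its own grid. Rounding can also make the path negative. We absorb this with a capital process that saves part of its running maximum, a device from Azéma and Yor (1979) and Dawid et al. (2011).

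## 5 The Adaptive Crossover Process and information

Put $C=C_0+1$.

**Theorem 4.** *For every ACP, product test $g$, $T\ge1$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$,*
$$\max_{K_T}\Lambda_g\le\max_{K_0}\Lambda_g+C\big(T+\lambda+(m-1)\log(nm+1)\big).$$

**Corollary 5.** *Consider an ACP with a single founder $\pi$ of full support. Let $\hat x$ be chosen among $x_1,\dots,x_T$ by any rule.*

1. *We have $\sum_i\mathrm{KL}(\mathrm{law}(\hat x_i)\,\|\,\pi_i)\le C(T+2)$.*
2. *If the learner's choices depend on a random data set $\mathcal S$ available at time $0$, then $\sum_iI(\mathcal S;\hat x_i)\le C(T+2)$.*
3. *Let $F(x)=\sum_iF_i(x_i)$, and let $J(u)=\sup_{\beta\ge0}\{\beta u-\sum_i\log\mathbb E_{\pi_i}e^{\beta F_i}\}$ be its Chernoff exponent. Then*
$$\Pr\Big[\max_{t\le T}F(x_t)\ge u\Big]\le2\exp\big(T-J(u)/C\big).$$

(Proofs in Subsection 8.4.) Part 1 is a speed limit per offspring with no assumption on the strength of selection. Part 2 limits what the individual positions of the output disclose, even if the learner reads the data with unlimited precision. By part 3, $T$ offspring bred from uniform bits gain $O(\sqrt T)$ standard deviations on any linear objective. Likewise, reaching a given string from the uniform profile on $r$ letters takes $\Omega(n\log r)$ offspring.

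## 6 The Adaptive Crossover Process and sample complexity

For a target string $z$, define its *log-loss under the founders*,
$$D=\min_{w\in K_0}\ \sum_i\log\frac1{w_i(z_i)}.$$

**Theorem 6.** *For every ACP with $m$ founders and every $T\ge1$,*
$$\Pr\big[z\in\{x_1,\dots,x_T\}\big]\le2\exp\Big(T+3m-\frac{D}{16C_0}\Big).$$

(Proof in Subsection 8.5.) The bound is attained without knowledge of $z$ or of the best mixture.

**Theorem 7.** *Let the founders be binary strings, with $D<\infty$. There is an algorithm that observes only Hamming distances, among its strings and from them to $z$, and reaches $z$ after $O(D)$ offspring in expectation. It uses two-parent unbiased operators that copy every bit from a parent.*

(Proof in Subsection 8.6.) Counting the evaluation of the founders, the optimal expected cost is therefore
$$\Theta(m+D)$$
for every instance. For example, let each of $m\ge2$ founders be the only correct one on its own block of $n/m$ positions. Then $D=n\log m$, and assembling the blocks by recombination alone takes $\Theta(n\log m)$ evaluations.

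**Corollary 8.** *Let $1\le k\le n/2$. Given a string at distance $k$ from an unknown $z$, the best two-parent unbiased algorithm for minimising $d(\cdot,z)$ uses $\Theta(k\log(n/k))$ evaluations in expectation. The lower bound holds for every objective with unique optimum $z$.*

(Proof in Subsection 8.7.) Two parents can thus improve $O(\sqrt{nk})$ to $O(k\log(n/k))$, and they cannot remove the remaining factor $\log(k+1)$. The endpoint $k=n/2$ corresponds to the linear bound asked about by Doerr and Winzen (2012). For smaller $k$, every wrong bit costs its full Haldane price of order $\log(n/k)$, and the learner cannot share this cost among bits.

## 7 Discussion and conclusion

Treating crossover as linear mixing reduces an arbitrary pedigree to one coefficient per offspring. Against a product test, each coefficient is worth a constant number of bits. This gives a speed limit that does not depend on the selection rule, and it identifies log-loss as the cost of breeding a target.

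The results have limits. The constant $C_0$ is large and has not been optimised. Corollary 5 bounds a sum of marginal divergences, and we do not prove the same for the joint law of the output. The matching upper bound concerns founders that are binary strings, since a founder that is only a distribution may take long to produce a rare letter at all. Finally, majority votes and position-wise clipping can violate (i), and one-point crossover can violate (ii), so these operators are not covered.

## 8 Proofs

### 8.1 Proof of Lemma 1

Fix parents $x,x'$. Consider the strings that differ from $x$ in $k_0$ positions where the parents agree and in $k_1$ positions where they disagree. The symmetries of the cube that fix both parents act transitively on these strings. So the operator can first draw $(k_0,k_1)$, which we include in $\mathcal F_{t-1}$, and then flip two independent uniform subsets of these sizes (see also Bulanova and Buzdalov, 2018, Theorem 1).

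Code bits as $\pm1$. The mean offspring equals $ax$ on the agreement set and $bx$ elsewhere, for some $a,b\in[-1,1]$. It is therefore $\frac{a+b}2x+\frac{a-b}2x'$. The absolute values of the two coefficients sum to $\max(|a|,|b|)\le1$. Hence the mean lies in $\operatorname{conv}\{\pm x,\pm x'\}$, which gives (i).

For (ii) we use three facts from Joag-Dev and Proschan (1983). The indicators of a uniform subset of fixed size are negatively associated. Independent unions of negatively associated families are negatively associated. For such a family $(\xi_i)$, we have $\mathbb E\prod_if_i(\xi_i)\le\prod_i\mathbb Ef_i(\xi_i)$ if the $f_i\ge0$ are all nondecreasing or all nonincreasing.

Each $h_i$ is a monotone function of the indicator that position $i$ is flipped. Split the product into its nondecreasing factors and the others. Apply Cauchy–Schwarz, and then the third fact to each group. This gives (ii). A uniformly random first string satisfies both conditions directly. ∎

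### 8.2 Proof of Lemma 2

Work backwards from $w^T=w$. Write $w^t=\gamma x_t+(1-\gamma)w'$ with $\gamma\in[0,1]$ and $w'\in K_{t-1}$. Set $c_t=\gamma$ and $w^{t-1}=\gamma\mu_t+(1-\gamma)w'$, which lies in $K_{t-1}$ by (i). Then $w^{t-1}+c_t(x-\mu_t)=\gamma x+(1-\gamma)w'$ is a profile, and it equals $w^t$ for $x=x_t$.

In the symmetric variant, $(x_t+\bar x_t)/2$ is the uniform profile, which lies in $K_0$. So $w^t$ has either the form above or the form $\gamma\bar x_t+(1-\gamma)w'$. In the second case set $c_t=-\gamma$ and $w^{t-1}=\gamma\bar\mu_t+(1-\gamma)w'$, and use $\bar x-\bar\mu_t=-(x-\mu_t)$. ∎

### 8.3 Proof of Theorem 3

Dividing position $i$ by $y_{0,i}$, we assume $y_{0,i}=1$. Let $\omega(x)=\min(x^2,|x|)$. For $a\ge1$ and $v\ge-1$,
$$a\omega(x)\le\omega(ax)\le a^2\omega(x),\qquad \omega(x+x')\le4\omega(x)+4\omega(x'),\qquad \sqrt{1+v}\le1+\frac v2-\frac{\omega(v)}{12}.\tag{1}$$
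The last inequality follows from $1+v/2-\sqrt{1+v}=v^2/\big(2(1+\sqrt{1+v})^2\big)$ and $2(1+\sqrt2)^2<12$.

**Step 1: shadow paths.** A *code* is a sequence $(j_t,s_t)_{t\le T}$ in $\mathbb Z\times\{-1,0,1\}$. Its length is $H=\sum_t\log\big(9(1+|j_t|)^2\big)$. Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, the sum of $e^{-H}$ over all codes is at most $1$.

Each code defines an adapted path $Y_t$ and a scale $M_t$, starting from $Y_{0,i}=M_{0,i}=1$. Within round $t$ we drop the time index. Then $Y,M$ denote values before the round, and $Y',M'$ values after it. The *grid step* $\delta=\delta_t$ is the largest number in $(0,1]$ with
$$\sum_i\mathbb E_t\,\omega(u_i)\le1,\qquad u_i=\delta\eta_i/M_i.\tag{2}$$
By continuity, equality holds if $\delta<1$. Define
$$A_i=\max\Big\{M_i,\ \max_{o\in O_{t,i}}(-Y_i-j\delta o)\Big\},\qquad B_i=\max\{A_i,\ \delta|\eta_i|\},$$
$$Y_i'=Y_i+(j+s)\delta\eta_i,\qquad M_i'=\max\{B_i,\ Y_i'\}.$$
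For a fixed code, $\delta$ and $A_i$ are $\mathcal F_{t-1}$-measurable.

By construction $Y_i+j\delta\eta_i\ge-A_i$. Taking conditional means gives $Y_i\ge-A_i$. It also follows that $Y_i'\ge-2B_i$. Thus $M_i$ is nondecreasing in time, and $-2M_i\le Y_i\le M_i$ always.

We record three nonnegative quantities:
$$P_t=\sum_i\Big(\frac{A_i^2}{M_i^2}-1\Big),\qquad Q_t=\sum_i\mathbb E_t\,\omega\Big(\frac{j\delta\eta_i}{A_i}\Big),\qquad \ell_{t,i}=\min(1,u_i^2).$$
They measure the enlargement of the scale, the size of the stake and the possible rounding error. Put $P=\sum_tP_t$, $Q=\sum_tQ_t$, $L_i=\sum_t\ell_{t,i}$ and $L=\sum_iL_i$.

**Step 2: two inequalities for all codes.** Define the capital
$$W(Y,M)=\frac{3M+Y}{4M^{3/4}},\qquad G=\sum_i\log W(Y_{T,i},M_{T,i}).$$
For $Y\ge0$, the AM–GM inequality gives $W\ge Y^{1/4}$, with equality at $M=Y$. For $Y\ge-2M$ we have $W\ge M^{1/4}/4$.

Fix a code, a round and a position, and drop $i$. Let $\rho=A/M$ and $S=3A+Y\in[2A,4A]$. Since $3M+Y\ge M$,
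$$\frac{W(Y,A)}{W(Y,M)}\le\frac{3A+Y}{3M+Y}\le1+3(\rho-1)\le e^{2(\rho^2-1)}.\tag{3}$$
Either $M'=B$ or $M'=Y'>B$. In both cases,
$$W(Y',M')\le W(Y',B)\le W(Y,A)\,(1+v),\qquad v=\frac{(j+s)\delta\eta+3(B-A)}S.\tag{4}$$
Here $1+v=(3B+Y')/S>0$.

We have $(B-A)/A\le(|u|-1)_+\le\omega(u)$, so $\mathbb E_tv\le\frac32\mathbb E_t\omega(u)$. We also have $|v-j\delta\eta/S|\le2|u|$. By (1),
$$\omega(j\delta\eta/A)\le16\,\omega(j\delta\eta/S)\le64\,\omega(v)+256\,\omega(u).$$
The last inequality of (1) now gives
$$\mathbb E_t\sqrt{1+v}\le\exp\Big(2\,\mathbb E_t\omega(u)-\frac1{768}\,\mathbb E_t\omega(j\delta\eta/A)\Big).$$
Put $\kappa=1/1536$. Condition (ii) with $h_i=(1+v_i)^{1/4}$, together with (2), yields
$$\mathbb E_t\prod_i(1+v_i)^{1/4}\le e^{1-\kappa Q_t}.$$
The quantities $P_t,Q_t$ are $\mathcal F_{t-1}$-measurable, and $W(1,1)=1$. Iterating with (3) and (4), we obtain $\mathbb E\exp(G/4-P/2+\kappa Q-T)\le1$.

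Similarly, $e^{2\ell_{t,i}}\le1+7\ell_{t,i}\le1+7\omega(u_i)$. So (ii) and (2) give $\mathbb E\exp(L-4T)\le1$.

Apply Markov's inequality at level $e^{H+\lambda}$ to both variables, and sum over codes. With probability at least $1-2e^{-\lambda}$, every code satisfies
$$G/4+\kappa Q\le T+P/2+H+\lambda,\qquad L\le4T+H+\lambda.\tag{5}$$

**Step 3: rounding.** Fix an outcome on which (5) holds, and fix an admissible $c$. We may assume that all $y_{T,i}>0$. From now on, the only randomness is that of the rounding below. Its expectation $\bar{\mathbb E}$ is a finite average.

Build a code round by round. The earlier symbols determine $\delta_t$. Let $j_t$ be $c_t/\delta_t$ rounded towards zero. Let $s_t=\operatorname{sign}(c_t)$ with probability $|c_t/\delta_t-j_t|$, and $s_t=0$ otherwise. The error $\zeta_t=Y_t-y_t$ is then a martingale under $\bar{\mathbb E}$, and its increment at position $i$ is at most $\delta_t|\eta_{t,i}|$ in absolute value. Note that $A_i$ and $B_i$ do not depend on $s_t$.

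Since $j\delta$ lies between $0$ and $c_t$, admissibility gives $y_{t-1,i}+j\delta o\ge0$ for all $o\in O_{t,i}$. Equivalently, $\zeta_i\le Y_i+j\delta o$. So $A_i>M_i$ implies $\zeta_i\le-A_i$. In every case,
$$\frac{\zeta_i^2}{M_i^2}-\frac{\zeta_i^2}{A_i^2}=\frac{\zeta_i^2}{A_i^2}\Big(\frac{A_i^2}{M_i^2}-1\Big)\ge\frac{A_i^2}{M_i^2}-1.$$
Given the earlier symbols, the mean of $(\zeta_i'/M_i')^2$ is at most
$$\frac{\zeta_i^2+\delta^2\eta_i^2}{B_i^2}\le\frac{\zeta_i^2}{A_i^2}+\ell_{t,i}.$$
Summing over rounds and positions,
$$\bar{\mathbb E}\Big[P+\sum_i\frac{\zeta_{T,i}^2}{M_{T,i}^2}\Big]\le\bar{\mathbb E}L.\tag{6}$$

Next we bound the code length. If $|j_t|\ge2$, then $\delta_t<1$, so (2) is an equality. By (1),
$$|j_t|\le\sum_i\mathbb E_t\,\omega(j\delta\eta_i/M_i)\le\max_i(A_i/M_i)^2\,Q_t\le(1+P_t)Q_t.$$
Hence $1+|j_t|\le2(1+P_t)(1+Q_t)$ in every round. For $0<\varepsilon\le1$ and $x\ge0$ we have $\log(1+x)\le\varepsilon x+\log(1/\varepsilon)$. Therefore
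$$H\le2\varepsilon(P+Q)+T\log(36/\varepsilon^4).\tag{7}$$

**Step 4: from the shadow to the true path.** Fix $i$, and write $y,Y,M,\zeta,W$ for the values at time $T$. The number $y$ does not depend on the rounding. Define
$$Z=\sum_t\frac{\zeta_{t,i}-\zeta_{t-1,i}}y\ \mathbf 1\big[\delta_t|\eta_{t,i}|\le M_{t-1,i}\le700\,y\big].$$
Each indicator is determined before $s_t$ is drawn. So $\bar{\mathbb E}Z=0$ and $\bar{\mathbb E}Z^2\le700^2\,\bar{\mathbb E}L_i$. We claim that
$$\log y+Z\le4\log W+29\big(Z^2+L_i+\zeta^2/M^2\big).\tag{8}$$
We use $4\log W\ge\log(M/256)$ and $Z\le\frac14+Z^2$, and distinguish three cases.

- Suppose $M>700y$. Then $4\log W\ge\log y+1$, and (8) follows.
- Suppose $L_i\ge1$ or $|Z|\ge\frac12$. From $y\le M+|\zeta|$ we get $\log y\le\log M+\frac14+\zeta^2/M^2$. Hence $\log y+Z\le4\log W+7+Z^2+\zeta^2/M^2$. Since $7\le28(Z^2+L_i)$, (8) follows.
- Otherwise, $L_i<1$ and $M\le700y$ force every indicator to equal $1$. So $Y=y(1+Z)$ with $|Z|<\frac12$, and $4\log W\ge\log Y\ge\log y+Z-Z^2$.

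Average (8), sum over $i$ and use (6). With $C_1=29(700^2+2)$,
$$\sum_i\log y_{T,i}\le4\,\bar{\mathbb E}G+C_1\bar{\mathbb E}L.\tag{9}$$

**Step 5: conclusion.** By (5) and (6), $\bar{\mathbb E}P\le\bar{\mathbb E}L\le4T+\lambda+\bar{\mathbb E}H$. Insert this and the first inequality of (5) into (9). For an absolute constant $C_2\ge1$,
$$\sum_i\log y_{T,i}\le C_2\big(T+\lambda+\bar{\mathbb E}H\big)-16\kappa\,\bar{\mathbb E}Q.$$
For $\varepsilon\le1/4$, inserting the same bound on $\bar{\mathbb E}P$ into (7) and rearranging gives
$$\bar{\mathbb E}H\le4\varepsilon\,\bar{\mathbb E}Q+4T+\lambda+2T\log(36/\varepsilon^4).$$
Take $\varepsilon=4\kappa/C_2$. The terms in $\bar{\mathbb E}Q$ cancel, and what remains is at most $C_0(T+\lambda)$ for an absolute constant $C_0$. ∎

### 8.4 Proof of Theorem 4 and Corollary 5

Both lower-bound theorems use Theorem 3 in the following form.

**Lemma 9.** *Fix a product test $g$ and $y'\in[0,\infty)^n$. With probability at least $1-2e^{-\lambda}$, every $w\in K_T$ that has an origin with $g(w^0)\le y'$ coordinatewise satisfies*
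$$\Lambda_g(w)\le\sum_i\log y_i'+C_0(T+\lambda).$$

*Proof.* The vectors $\eta_t=g(x_t)-g(\mu_t)$ meet the assumptions of §4. By Lemma 2, the path $g(w^t)+y'-g(w^0)$ starts at $y'$, has increments $c_t\eta_t$ and satisfies the admissibility inequalities. It ends at or above $g(w)$. If $y'>0$, apply Theorem 3.

If $y_i'=0$, coordinate $i$ of the path stays at zero. Indeed, $c_to\ge0$ on the support of a centred variable forces $c_to=0$ there. Then $\Lambda_g(w)=-\infty$. ∎

For Theorem 4, write an origin as $w^0=\sum_r\alpha_r\phi^r$. For $r<m$, round $\alpha_r$ up to a multiple $\alpha_r'$ of $1/(nm)$. Set
$$\alpha_m'=1+\frac{m-1}{nm}-\sum_{r<m}\alpha_r'\ \ge\ \alpha_m.$$
The vector $y'=\sum_r\alpha_r'g(\phi^r)$ dominates $g(w^0)$. Its weights sum to at most $1+1/n$, so $\sum_i\log y_i'\le\max_{K_0}\Lambda_g+1$. At most $(nm+1)^{m-1}$ vectors arise in this way. Apply Lemma 9 to each, with $\lambda+(m-1)\log(nm+1)$ in place of $\lambda$. This proves Theorem 4.

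For part 1 of the corollary, take $g_i(a)=\Pr[\hat x_i=a]/\pi_i(a)$. Then $\Lambda_g(\pi)=0$, and the sum of divergences equals $\mathbb E\Lambda_g(\hat x)$. Integrating the tail bound of Theorem 4 gives $C(T+2)$.

For part 2, apply part 1 conditionally on $\mathcal S$, and use $I(\mathcal S;\hat x_i)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(\hat x_i\mid\mathcal S)\,\|\,\pi_i)$.

For part 3, we may assume $J(u)>CT$. Take $0<\lambda<J(u)/C-T$. For some $\beta\ge0$, the test $g_i=e^{\beta F_i}$ satisfies $\beta u-\Lambda_g(\pi)>C(T+\lambda)$. By Theorem 4, level $u$ is reached with probability at most $2e^{-\lambda}$. Let $\lambda$ increase to $J(u)/C-T$. ∎

### 8.5 Proof of Theorem 6

Take $g_i(a)=\mathbf 1[a=z_i]$, so that $\Lambda_g(z)=0$. The case $D=0$ is trivial, and $D=\infty$ follows from Theorem 4. Assume $0<D<\infty$. Put $b_r=g(\phi^r)\in[0,1]^n$ and $d_r=\sum_i(1-b_{r,i})$.

We construct a family of at most $e^{3m}$ vectors $y'$, each with $\sum_i\log y_i'\le-D/16$, such that every mixture $y=\sum_r\alpha_rb_r$ is dominated by one of them.

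**Case 1: $\sum_r\alpha_rd_r\ge D/8$.** Let $\theta=D/(16m)$. Then $\sum_r\lfloor\alpha_rd_r/\theta\rfloor\ge m$, so there are integers $0\le k_r\le\alpha_rd_r/\theta$ with sum $m$. Set
$$y'=\mathbf 1-\sum_{r:\,k_r>0}\frac{k_r\theta}{d_r}(\mathbf 1-b_r)\ \ge\ y.$$
Then $\sum_i\log y_i'\le-\sum_i(1-y_i')=-D/16$. The integers $(k_r)$ determine $y'$ and take at most $4^m$ values.

**Case 2: $\sum_r\alpha_rd_r<D/8$.** Let $\theta_r=1/\big(m(1+8d_r/D)\big)$ and $k_r=\lceil\alpha_r/\theta_r\rceil$. Then $\sum_rk_r\le3m$, so $(k_r)$ takes at most $\binom{4m}m\le16^m$ values. The total weight $\Gamma=\sum_rk_r\theta_r$ lies in $[1,2]$. Set
$$\tilde y=\Gamma^{-1}\sum_rk_r\theta_rb_r,\qquad y_i'=\min(1,2\tilde y_i)\ \ge\ y_i.$$
Since $\theta_rd_r\le D/(8m)$,
$$\sum_i(1-\tilde y_i)\le\sum_r(\alpha_r+\theta_r)d_r\le D/4.$$
Since $\tilde y$ is a mixture of the $b_r$, we have $\sum_i\log\tilde y_i\le-D$. Checking $\tilde y_i\ge\frac12$ and $\tilde y_i<\frac12$ separately gives $\log y_i'\le\log\tilde y_i+2(1-\tilde y_i)$. Hence $\sum_i\log y_i'\le-D/2$.

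The family has at most $4^m+16^m\le e^{3m}$ members. We may assume $D>16C_0T$. Apply Lemma 9 to each member, with $0<\lambda<D/(16C_0)-T$. Except with probability $2e^{3m-\lambda}$, we have $\Lambda_g<0$ on $K_T$, and so $z\notin K_T$. Let $\lambda$ increase to its upper limit. ∎

### 8.6 Proof of Theorem 7

The algorithm combines binary splitting (Hwang, 1972), carried out by crossover as in Doerr et al. (2011), with a greedy rule like that for minimum-entropy set cover (Halperin and Karp, 2005).

It keeps a current string $x$, initially a founder closest to $z$. For any string $x'$, the number of positions where $x'$ is right and $x$ is wrong is
$$a(x')=\tfrac12\big(d(x,x')+d(x,z)-d(x',z)\big),$$
which the algorithm can compute. While $x\ne z$, it repairs one bit as follows.

1. Pick a founder $\phi\ne x$ maximising $p=a(\phi)/d(x,\phi)$.
2. Form $x'$ by copying into $x$ a uniform set of $\lceil1/p\rceil$ positions where $\phi$ differs from $x$. Repeat until $a(x')\ge1$.
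3. While $d(x,x')>1$, form $x''$ by copying into $x$ a uniform set of $\lceil d(x,x')/2\rceil$ positions where $x'$ differs from $x$. Replace $x'$ by $x''$ if $a(x'')\ge1$.
4. Replace $x$ by $x'$.

These operators are unbiased, and their mean offspring is a convex combination of the parents. A trial in step 2 succeeds with probability at least $1-1/e$, and a trial in step 3 with probability at least $1/2$. So one repair uses $O(1+\log(1/p))$ offspring in expectation.

Let the weights $\alpha$ attain $D$. Let $y_i>0$ be the total weight of the founders that are right at $i$. Then $\sum_i(1-y_i)\le D$, so the initial number $j_0$ of wrong bits is at most $D$.

Suppose $x$ is wrong on a set $E$ of size $j$, and put $\sigma=\sum_{i\in E}y_i$. Then
$$\sum_r\alpha_ra(\phi^r)=\sigma,\qquad \sum_r\alpha_rd(x,\phi^r)=\sigma+\sum_{i\notin E}(1-y_i)\le\sigma+D.$$
Hence $p>0$ and $1/p\le1+D/\sigma$. Order the values as $y_{(1)}\le y_{(2)}\le\cdots$. Then $\sigma\ge\frac j2\,y_{(\lceil j/2\rceil)}$. Since $j\le D$, we get $1/p\le3D/(j\,y_{(\lceil j/2\rceil)})$. Summed over all repairs, $\log(1/p)$ is at most
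$$\sum_{j\le j_0}\log\frac{3D}j+\sum_{j\le j_0}\log\frac1{y_{(\lceil j/2\rceil)}}\ \le\ \log\frac{(3D)^{j_0}}{j_0!}+2D\ \le\ 5D.$$
The expected number of offspring is thus $O(j_0+D)=O(D)$. ∎

### 8.7 Proof of Corollary 8

The founders are the initial string $x_0$ and its complement. So $m=2$, and
$$D=\min_{0\le q\le1}\Big\{k\log\frac1q+(n-k)\log\frac1{1-q}\Big\}=k\log\frac nk+(n-k)\log\frac n{n-k}.$$
The second term is at most $k$, so $D=\Theta(k\log(n/k))$ for $k\le n/2$.

Let $T=\lfloor D/(16C_0)\rfloor-8$. If $T\ge1$, Lemma 1 and Theorem 6 show that $T$ offspring reach $z$ with probability at most $2e^{-2}<\frac12$, whatever the objective. The expected cost is then $\Omega(D)$. If $T<1$, then $D$ is bounded by a constant, and the same conclusion holds because at least one offspring is needed.

For the upper bound, produce $\bar x_0$ with one unbiased operation and run the algorithm of Theorem 7 from $x_0$. After $j$ repairs, $x$ is at distance $j$ from $x_0$ and $n-j$ from $\bar x_0$. Every other distance between strings that the algorithm needs is the size of a set it asked to copy. All its choices are therefore functions of the objective values, and it is a two-parent unbiased algorithm. ∎
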